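# How Smooth Can a Kernel Be in Moment-Matching Distributional Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-matching distributional reinforcement learning represents a return distribution by $N$ equally weighted particles and trains them with the maximum mean discrepancy (MMD). The multiquadric kernel was proposed for this task because it is smooth and makes the Bellman operator a contraction. We show that smoothness limits the accuracy of the learned distribution, and we locate the threshold. Our setting is tabular policy evaluation with bounded scalar rewards and a fixed shift-invariant kernel.

Suppose that MMD is a metric, that the Bellman operator contracts it by a power of the discount factor, and that the kernel is $C^r$ with $r\ge3$. Then, on a worst-case target, every stationary point has 1-Wasserstein error of larger order than $N^{-2/(r-1)}$. No such $C^3$ kernel matches the $1/N$ rate of quantile methods, and no such $C^\infty$ kernel has a polynomial worst-case rate. For the multiquadric kernel the worst-case rate is exactly $1/\log N$. The cause is that particles collapse onto few locations. For multiquadric and RBF kernels, collapse occurs in every finite non-terminating problem with bounded reward densities, at some state of every equilibrium lying in a fixed bounded interval.

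Conversely, we give a contractive kernel with Lipschitz second derivative that attains the rate $1/N$ at every local minimum. Temporal-difference learning with this kernel, started from distinct particles with suitably decreasing step sizes, almost surely attains the same rate whenever it converges.

## 1 Introduction

Distributional reinforcement learning estimates the law of the discounted return instead of its mean. This law is needed to evaluate quantiles, tail risks and other quantities that the mean does not determine. A practical algorithm stores finitely many numbers per state, so it matters how quickly the estimate improves as that budget grows.

For quantile methods the answer is known: $N$ particles give a Wasserstein error of order $1/N$ (Rowland et al., 2024). Moment-matching methods use the same representation, but move the particles by descending a kernel loss (Nguyen-Tang et al., 2021). Killingberg & Langseth (2023) asked that this loss be a metric, yield a Bellman contraction, be smooth and have bounded gradients. They showed that the multiquadric kernel meets all four requirements, and recommended it for multimodal returns and risk-sensitive policies. These requirements, however, do not say how well $N$ particles end up describing the return distribution.

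Our main contribution is to show that the requirements conflict with that goal, and to determine where the conflict begins. Among shift-invariant kernels on the line that give a metric and contract by a power of the discount factor, the worst-case rate $1/N$ is possible with a Lipschitz second derivative and impossible with a continuous third derivative. The multiquadric kernel at a fixed bandwidth needs $\exp(\Theta(1/\varepsilon))$ particles for worst-case error $\varepsilon$. Better optimization does not help, because the lower bounds hold at every stationary point, including global minima.

## 2 Background

This section fixes the setting and reviews the results with which we compare.

### 2.1 Distributional Reinforcement Learning

We fix a policy and write $s$ for a state-action pair, which we call a state. There are finitely many states. The law of each reward depends on the transition $(s,s')$, and rewards are independent given the sequence of states. We assume $|R|\le R_{\max}$ and $\gamma\in(0,1)$. There may be a terminal state, whose return is known to be zero.

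Let $\eta_s$ be the law of $\sum_t\gamma^tR_t$ from state $s$. The distributional Bellman operator is
$$(\mathcal T\mu)_s=\operatorname{Law}(R+\gamma X'),\qquad X'\sim\mu_{s'} .$$
It fixes $\eta$, and it is a $\gamma$-contraction in $\overline W_1(\mu,\nu)=\max_sW_1(\mu_s,\nu_s)$ (Bellemare et al., 2017). Here $W_1(\mu,\nu)=\int|F_\mu-F_\nu|$, where $F$ denotes the distribution function. All probability measures being compared have compact support.

### 2.2 Quantile Regression

Let $\mathcal P_N$ be the set of measures $N^{-1}\sum_{i=1}^N\delta_{\theta_i}$, with $N\ge2$. Quantile temporal-difference learning (Dabney et al., 2018) places the particles at quantiles of the Bellman target. Rowland et al. (2024) show that its fixed points satisfy
$$\overline W_1(\mu,\eta)\le \frac{R_{\max}}{(1-\gamma)^2N}.\tag{1}$$
The order in $N$ is optimal, since no element of $\mathcal P_N$ is closer than $1/(4N)$ to the uniform law on $[0,1]$.

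### 2.3 Moment-matching

**Kernels** We consider conditionally positive definite kernels $k(x,y)=-\psi(x-y)$ with $\psi$ even and $C^2$. The multiquadric (MQ) kernel has $\psi(t)=\sqrt{1+h^2t^2}$. The RBF kernel has $\psi(t)=-e^{-h^2t^2}$, and we use the same name for finite sums of such kernels.

The function $\kappa=\psi''$ is positive definite, so $\kappa(t)=\int e^{i\omega t}\Lambda(d\omega)$ for a finite symmetric measure $\Lambda$. For a prediction $\mu$ and a target $\nu$, put
$$\sigma=\mu-\nu,\qquad H=F_\mu-F_\nu,\qquad u=\psi'*\sigma=\kappa*H.$$
Integration by parts gives
$$\mathrm{MMD}^2(\mu,\nu)=-\iint\psi(x-y)\,\sigma(dx)\sigma(dy)=\int uH\,dx=\int|\hat H|^2\,d\Lambda.\tag{2}$$
When $\kappa$ is integrable, $\Lambda(d\omega)=\hat\kappa(\omega)\,d\omega/2\pi$.

**Pseudo-samples** For $\mu\in\mathcal P_N$, the derivative of (2) in the particle $\theta_i$ is $-2u(\theta_i)/N$. Given a sampled transition, the tabular form of the algorithm of Nguyen-Tang et al. (2021) is
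$$\theta_{s,i}\leftarrow\theta_{s,i}+\frac{\zeta_t}{N}\sum_{j=1}^N\big[\psi'(\theta_{s,i}-\theta_{s,j})-\psi'(\theta_{s,i}-R-\gamma\theta_{s',j})\big].\tag{3}$$
Its mean increment is $\zeta_tu_s(\theta_{s,i})$, where $u_s$ is the function $u$ for the pair $\mu_s,(\mathcal T\mu)_s$.

**Earlier analyses** Debes & Tuytelaars (2026) characterize the kernels that give a contraction, and study a trade-off between contraction rate and two-sample testing power. Wiltzer et al. (2024) bound the error of particle dynamic programming in MMD. Chen et al. (2025) study stationary particles as integration rules for the kernel's own function space.

The closest work is by Logarajah et al. (2026), who treat the Gaussian kernel on the line with adjustable weights. By counting zeros, they bound the number of distinct locations at a stationary point whose MMD exceeds a given level. They deduce that local minima have small MMD when $N$ is large. Polyanskiy & Wu (2020) used zero counting to show that nonparametric maximum likelihood mixtures have few atoms. We borrow this idea in Section 4, where equal weights turn it into a lower bound on the error.

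**Open question** For the nonsmooth choice $\psi(t)=|t|$, moment matching is essentially quantile regression (Lhéritier & Bondoux, 2022). The results above leave open whether a smoother kernel can keep the guarantee (1).

## 3 Theoretical Work

We use the properties of Killingberg & Langseth (2023) in the following form.

1. MMD is a metric on compactly supported probability measures.
2. There is $\alpha>0$ such that, for every $\gamma\in(0,1)$, scaling both measures by $\gamma$ multiplies $\mathrm{MMD}^2$ by at most $\gamma^\alpha$.
3. $\psi$ is infinitely differentiable.
4. $\psi'$ is bounded.

Property 2 makes $\mathcal T$ a $\gamma^{\alpha/2}$-contraction. Killingberg & Langseth prove it for the MQ kernel with $\alpha=1$.

We propose to weaken property 3 and use
$$\psi(t)=h|t|+e^{-h|t|},\qquad \kappa(t)=h^2e^{-h|t|}.\tag{4}$$
We call this the *tension kernel*, because it generates the splines in tension of Schweikert (1966). Other smoothings of $|t|$ have been proposed for MMD flows by Rux et al. (2025).

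**Definition 3.1.** A measure $\mu\in\mathcal P_N$ is *stationary* for $\nu$ if $u=0$ on its support. It is *split-stable* if, in addition, $u'\le0$ at every location holding two or more particles. A family $(\mu_s)$ is an *equilibrium* if each $\mu_s$ is stationary for $(\mathcal T\mu)_s$. Split-stable equilibria are defined in the same way.

Moving two particles from $x$ to $x\pm t$ changes (2) by $-2u'(x)t^2/N+o(t^2)$. Every local minimum is therefore split-stable.

**Definition 3.2.** The worst-case error of a kernel is
$$E_N=\sup_{\nu\text{ on }[0,1]}\ \inf\{W_1(\mu,\nu):\mu\in\mathcal P_N\text{ is stationary for }\nu\}.$$

The particles may lie anywhere in $\mathbb R$, and the infimum credits the kernel with its best stationary point. Every $\nu$ is the return law of a one-step problem, whose equilibria are exactly these stationary points. Table 1 summarizes our results on $E_N$.

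| Kernel | 1 | 2 | Smoothness | 4 | $E_N$ |
|---|---|---|---|---|---|
| Tension | ✓ | ✓ | $\psi''$ Lipschitz | ✓ | $\Theta(1/N)$ |
| Any with properties 1 and 2 | ✓ | ✓ | $C^r$, $r\ge3$ | not needed | $\gg N^{-2/(r-1)}$ |
| Multiquadric | ✓ | ✓ | analytic | ✓ | $\Theta(1/\log N)$ |

Table 1: Smoothness and worst-case Wasserstein error.

We first show that the tension kernel attains the optimal rate, with a constant independent of the bandwidth.

**Theorem 3.1.** The tension kernel has properties 1, 2 and 4, with $\alpha=1$. Let $\nu$ be supported in $[a,b]$, and let $\mu\in\mathcal P_N$ be split-stable for $\nu$. Then every particle is within $\min\{4/h,\,5(b-a)\}$ of $[a,b]$. If $D$ is the length of the smallest interval containing $[a,b]$ and the particles, then
$$W_1(\mu,\nu)\le\frac{6D}{N}\le\frac{66(b-a)}{N}.$$

The proof is given in the appendix. Its main step uses the differential equation $h^2u-u''=2h^3H$ to control the error between each pair of neighboring locations separately. The bound carries over to reinforcement learning.

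**Theorem 3.2.** Use the tension kernel, and put $L_h=(R_{\max}+4/h)/(1-\gamma)$.

(a) A split-stable equilibrium exists, and every such equilibrium satisfies
$$\overline W_1(\mu,\eta)\le B_N:=\frac{12(R_{\max}+4/h)}{(1-\gamma)^2N}.$$

(b) Let $\mu^0$ be supported in $[-L_h,L_h]$. For each $t$ and $s$, let $\mu_s^{t+1}$ be any local minimizer of the MMD to $(\mathcal T\mu^t)_s$. Then $\overline W_1(\mu^t,\eta)\le2L_h\gamma^t+B_N$.

(c) Run (3) at all states simultaneously with fresh transitions, starting from distinct particles at each state. Use deterministic steps $0<\zeta_t\le1/(2h^2)$ with $\sum\zeta_t=\infty$ and $\sum\zeta_t^2<\infty$. Almost surely, if the particles converge, their limit is a split-stable equilibrium.

For $h\ge1/R_{\max}$, the bound $B_N$ agrees with (1) up to an absolute constant. The next theorem shows that a continuous third derivative already rules out such a bound.

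**Theorem 3.3.** Let $r\ge3$ be an integer. If $\psi\in C^r$ has properties 1 and 2, then
$$N^{2/(r-1)}E_N\longrightarrow\infty .$$
In particular $NE_N\to\infty$, and properties 1–3 imply $N^cE_N\to\infty$ for every $c>0$. Conversely, for every $\beta<2/(r+1)$, some $C^r$ kernel with properties 1, 2 and 4 has $E_N=O(N^{-\beta})$.

The proof, given in the appendix, uses a bimodal target depending on $N$. Equal weights cannot reproduce the masses of its modes, which bounds MMD from below. If the particles resolved both modes, the smooth function $u$ would have several zeros in each, and would be very small there. The following dilation argument, of the type known from virial and Pohozaev identities, shows that the contraction property forbids this.

**Lemma 3.1.** Assume property 2. If $\mu$ is stationary for a target $\nu$ on $[0,1]$, then
$$\alpha\,\mathrm{MMD}^2(\mu,\nu)\le2\sup_{\operatorname{supp}\nu}|u|.$$

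*Proof.* Let $\phi(\gamma)=-\iint\psi(\gamma(x-y))\,\sigma(dx)\sigma(dy)$. Since $\phi(\gamma)\le\gamma^\alpha\phi(1)$ for $\gamma<1$, we have $\phi'(1)\ge\alpha\phi(1)$. Because $\psi'$ is odd and $u$ vanishes on the support of $\mu$,
$$\phi'(1)=-2\int xu\,d\sigma=2\int xu\,d\nu.\qquad\square$$

## 4 Limitations of the Multiquadric and RBF Kernels for MMD

We now turn to the kernels used in practice, for which fixed problems already show the loss of accuracy. Constants $c,C>0$ may depend on the kernel, the problem and the interval under consideration. They never depend on $N$ or on the particles.

**Theorem 4.1.** Use the MQ kernel, and let
$$\nu=p\,\mathrm{Unif}[0,\tfrac13]+(1-p)\,\mathrm{Unif}[\tfrac23,1],\qquad p=1/\sqrt2 .$$
Every stationary $\mu\in\mathcal P_N$ occupies at most $C\log N$ locations in $[-2,2]$, and has $W_1(\mu,\nu)\ge c/\log N$. For any target on $[0,1]$, global minimizers exist and have error at most $C/\log N$. Hence $E_N=\Theta(1/\log N)$.

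Rescaling this target shows that $E_N\ge c/(h\log N)$ for all $h\ge1$, with $c$ absolute. To recover the worst-case rate $1/N$, the parameter $h$ would have to grow at least like $N/\log N$.

Collapse does not require a specially chosen target. Fix $L\ge R_{\max}/(1-\gamma)$. Call $(\mu_s)$ an *$L$-equilibrium* if all particles lie in $[-L,L]$ and $u_s$ vanishes at the particles of $\mu_s$ in $(-L,L)$. This includes every equilibrium contained in $[-L,L]$. It also includes the fixed points of the mean update clipped to $[-L,L]$, which exist by Brouwer's theorem.

**Theorem 4.2.** Use an MQ or RBF kernel. In each case below, every $L$-equilibrium has a non-terminal state $s$ at which the stated bounds hold, where $n$ is the number of distinct locations of $\mu_s$.

(a) If the problem does not terminate and all reward laws have bounded densities, then
$$n\le Ce^{C\sqrt{\log N}},\qquad W_1(\mu_s,\eta_s)\ge ce^{-C\sqrt{\log N}}.$$

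(b) If the problem does not terminate, no reward law is a point mass, and $\gamma\ge1/2$, then
$$n\le CN^{C_0(1-\gamma)},\qquad W_1(\mu_s,\eta_s)\ge cN^{-C_0(1-\gamma)},$$
where $C_0$ depends only on the reward laws.

(c) Suppose that all reward laws have bounded densities. Suppose also that some return distribution function equals a constant $p$ on an interval, with $\operatorname{dist}(p,N^{-1}\mathbb Z)\ge cN^{-C}$ for all $N$, as holds for almost every $p$. Then
$$n\le C(\log N)^w,\qquad W_1(\mu_s,\eta_s)\ge c(\log N)^{-w},$$
where $w=1$ for MQ and $w=2$ for RBF.

Part (a) excludes a polynomial rate in every problem that it covers. Part (b) allows discrete rewards, and shows that any rate exponent must tend to zero as the horizon $1/(1-\gamma)$ grows.

Both theorems rest on the following lemma. The remaining steps are in the appendix.

**Lemma 4.1.** For an MQ or RBF kernel, if $u$ has $n$ distinct zeros in $[-L,L]$, then $|u|\le Ce^{-cn}$ on $[-L,L]$.

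*Proof.* The function $\psi'$ is bounded and holomorphic on a strip $|\operatorname{Im}z|<y_0$. So is $u$, with a bound independent of $\mu$ and $\nu$. For each zero $x_i$, the function $\tanh(\pi(z-x_i)/(4y_0))$ maps the strip conformally onto the unit disk. By the Schwarz lemma, dividing $u$ successively by these functions preserves the bound. Hence $|u|\le C\tanh^n(\pi L/(2y_0))$ on $[-L,L]$. $\square$

Collapse also affects risk estimates. Suppose that $\eta_s$ has density at most $M$ and that $\mu_s$ has $n$ locations. Let $G(\tau)$ be the integral over $(0,\tau)$ of the true quantile function minus the learned one. The learned quantile function is constant on an interval of length $1/n$, where $G''\ge1/M$ in the distributional sense. Taking a second difference gives $\max|G|\ge1/(16Mn^2)$. The error in conditional value at risk at level $\tau$ is $|G(\tau)|/\tau$. Under Theorem 4.2(c), the MQ kernel therefore makes an error of at least $c/\log^2N$ at some level.

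## 5 Discussion and Conclusions

For shift-invariant kernels with properties 1 and 2, we have determined how much smoothness is compatible with the worst-case accuracy of quantile methods:

1. A Lipschitz second derivative is compatible with the rate $1/N$.
2. A continuous third derivative is not, and infinite smoothness excludes every polynomial rate.

The tension kernel keeps the metric, contraction and bounded-gradient properties that motivated the multiquadric kernel. Its loss has a Lipschitz Hessian, and using it requires changing only the kernel formula.

Several limits of the analysis should be noted.

- The lower bounds are asymptotic. They make no prediction about game scores at a given $N$, and we have run no experiments.
- Theorem 4.2 assumes that the particles lie in a fixed interval. Theorems 3.3 and 4.1 do not.
- Theorem 3.2(c) identifies the limits of (3), but does not assert convergence.
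- For $C^r$ kernels, Theorem 3.3 places the best exponent between $2/(r+1)$ and $2/(r-1)$. We have not determined its exact value.

## A Proofs

### A.1 The tension kernel

We use Chebyshev's integral inequality. On an interval, the mean of a product of two monotone functions is at least the product of their means if they vary in the same direction, and at most that product if they vary in opposite directions.

*Proof of Theorem 3.1.* We have $|\psi'|\le h$ and $\hat\kappa(\omega)=2h^3/(h^2+\omega^2)>0$, which give properties 4 and 1. Scaling both measures by $\gamma$ turns (2) into
$$\frac{\gamma}{2\pi}\int|\hat H(\omega)|^2\hat\kappa(\omega/\gamma)\,d\omega.$$
Since $\hat\kappa$ decreases in $|\omega|$, property 2 holds with $\alpha=1$.

By rescaling, assume $h=1$. The function $v=u/2$ is bounded, has a bounded Lipschitz derivative, and satisfies $v-v''=H$ almost everywhere. It vanishes at the distinct particle locations $x_1<\dots<x_n$. Call the components of $\mathbb R\setminus\{x_1,\dots,x_n\}$ *gaps*. On each gap, $H$ is nonincreasing.

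*Step 1: slopes at the particles.* Translate a bounded gap to $(0,g)$, and set
$$\varphi_0(y)=\frac{\sinh(g-y)}{\sinh g},\qquad\varphi_1(y)=\frac{\sinh y}{\sinh g},\qquad\tau=\int_0^g\varphi_0=\int_0^g\varphi_1=\tanh\frac g2 .$$
Integrating by parts twice gives
$$v'(0)=\int_0^gH\varphi_0,\qquad v'(g)=-\int_0^gH\varphi_1.\tag{5}$$
On an unbounded gap, the formula for the finite endpoint holds with weight $e^{-|y|}$, where $y$ is measured from that endpoint, and with $\tau=1$.

Let $\tau_-$ and $\tau_+$ belong to the gaps on the left and right of $x_i$. Monotonicity of $H$ and (5) give $v'(x_i)\le\tau_+H(x_i+)$ and $v'(x_i)\le-\tau_-H(x_i-)$. Therefore
$$v'(x_i)\,(\tau_-^{-1}+\tau_+^{-1})\le H(x_i+)-H(x_i-)\le\mu(\{x_i\}).$$
Either $\mu(\{x_i\})=1/N$, or $v'(x_i)\le0$ by split-stability. In both cases,
$$v'(x_i)\le\min(\tau_-,\tau_+)/N.\tag{6}$$

*Step 2: bounded gaps.* By (5), (6) and Chebyshev's inequality,
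$$-\frac\tau N\le\int_0^gH\varphi_1\le\frac\tau g\int_0^gH\le\int_0^gH\varphi_0\le\frac\tau N,$$
so $|\int_0^gH|\le g/N$.

Let $H_0=H(g/2)$. The function $\varphi_0-\varphi_1=\sinh(g/2-y)/\sinh(g/2)$ has integral zero, and its product with $H-H_0$ is nonnegative. Hence
$$\int_0^g|H-H_0|\,|\varphi_0-\varphi_1|=v'(0)+v'(g)\le\frac{2\tau}N.\tag{7}$$
On each half of the gap, both factors are nondecreasing in the distance from $g/2$. The second has mean $(2/g)\tanh(g/4)\ge\tau/g$ there. Chebyshev's inequality gives $\int_0^g|H-H_0|\le2g/N$. It follows that $g|H_0|\le3g/N$, and so
$$\int_0^g|H|\le5g/N.\tag{8}$$

*Step 3: unbounded gaps.* If $x_n\ge b$, then $H=0$ to the right of $x_n$. Otherwise put $g=b-x_n$. The function $H$ is nonnegative and nonincreasing on $(x_n,b)$, and zero beyond $b$. By (5), $v'(x_n)\ge0$, and Chebyshev's inequality gives
$$\int_{x_n}^\infty|H|\le\frac{g}{1-e^{-g}}\,v'(x_n)\le(1+g)\,v'(x_n).$$
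If $n=1$, then $v'(x_n)\le0$ because $N\ge2$. If $n\ge2$, then (6) gives $v'(x_n)\le\min(1,D/2)/N$. The integral is thus at most $(g+D/2)/N$. The left gap is symmetric. Adding these bounds to (8) yields $W_1(\mu,\nu)\le6D/N$.

*Step 4: the range of the particles.* Suppose $x_n>b$. Then $v'(x_n)=0$ by (5), so the weighted integral of $H$ over the gap to the left of $x_n$ is zero. On the part of this gap beyond $b$ we have $H\le-1/N$. Thus $H$ is positive somewhere in the gap, which forces $n\ge2$ and $x_{n-1}<b$.

We also have $x_{n-1}\ge a$. Otherwise $x_1<a$, and the reflected argument gives $v'(x_1)=0$ and $x_2>a$, so $n=2$. Then (7) makes $H$ constant on $(x_1,x_2)$, although it takes both signs there.

Translate $(x_{n-1},x_n)$ to $(0,g)$, and let $t\in(0,b-a]$ be the position of $b$. By Chebyshev's inequality and (8),
$$\frac1N\int_t^g\varphi_1\le\int_0^tH\varphi_1\le\frac{5g}{Nt}\int_0^t\varphi_1 .$$
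With $f(x)=(\cosh x-1)/x$, this implies $f(g)\le6f(t)$. Moreover,
$$(\log f)'(x)=\coth(x/2)-1/x\ge\max(1/2,\,1/x).$$
Hence $g-t\le2\log6<4$ and $g\le6t$. So $x_n-b\le\min\{4,5(b-a)\}$. The same bound holds on the left, and $D\le11(b-a)$. $\square$

*Proof of Theorem 3.2.* *Error bounds.* At a split-stable equilibrium, let $L$ be the largest absolute value of a particle. Theorem 3.1 gives $L\le R_{\max}+\gamma L+4/h$, so $L\le L_h$. Thus $\overline W_1(\mu,\mathcal T\mu)\le12L_h/N$, and the contraction in $\overline W_1$ gives the bound in (a).

In (b), the same range estimate keeps all iterates in $[-L_h,L_h]$. Hence
$$\overline W_1(\mu^{t+1},\eta)\le\gamma\,\overline W_1(\mu^t,\eta)+12L_h/N,$$
and (b) follows by induction.

*Existence.* Choose $L$ with $\psi'((1-\gamma)L-R_{\max}-1)>(1-1/N)h$. Then $u_s<0$ at any particle of state $s$ in $[L-1,L]$, whenever all particles lie in $[-L,L]$. The opposite sign holds near $-L$.

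For $0<\epsilon<1/N$, let $\mathcal C_\epsilon$ be the compact convex set of particle arrays in $[-L,L]$ with $\theta_{s,i+1}-\theta_{s,i}\ge\epsilon$. Write $U_{s,i}=u_s(\theta_{s,i})$. Brouwer's theorem, applied to the projection of $\theta+U(\theta)$ onto $\mathcal C_\epsilon$, gives an array with
$$\langle U(\theta),\theta'-\theta\rangle\le0\qquad\text{for all }\theta'\in\mathcal C_\epsilon.$$

Divide the particles of each state into maximal blocks with consecutive spacing exactly $\epsilon$. Each block has length less than one. Its first particle can move left unless it is at $-L$, and then $u_s\ge0$ there. By the choice of $L$, no block touches $L$, and by symmetry none touches $-L$. So $u_s\ge0$ at the first particle of every block, and $u_s\le0$ at the last.

Take a convergent subsequence as $\epsilon\to0$. The functions $u_s$ and $u_s'$ converge uniformly, so the limit is an equilibrium. If several particles merge at $x$, the leftmost has $u_s\ge0$ and the rightmost has $u_s\le0$ for small $\epsilon$. The mean value theorem gives $u_s'(x)\le0$ in the limit.

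*Limits of (3).* The sampled update is $\zeta_t$ times a bounded quantity. Its centered increments therefore form an almost surely convergent martingale. If the particles converge, then $\sum_t\zeta_tu^t_s(\theta^t_{s,i})$ converges. Since $\sum\zeta_t=\infty$, the limit is an equilibrium.

Consider two particles at the same state. One update multiplies their difference by $1+\zeta_tA_t$, where $A_t$ is the average between them of the derivative of the sampled version of $u_s^t$. As $0\le\kappa\le h^2$, we have $|A_t|\le h^2$, so the particles stay distinct. Let $\mathcal F_t$ denote the history before update $t$. The logarithm of their distance after $T$ steps equals
$$\sum_{t<T}\zeta_t\,\mathbb E[A_t\mid\mathcal F_t]$$
plus an almost surely convergent sequence. If both particles tend to $x$, the conditional means tend to $u_s'(x)$. A positive value would send the distance to infinity. Hence $u_s'(x)\le0$. $\square$

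### A.2 Kernels with three or more derivatives

**Lemma A.1.** If $\psi\in C^{m+2}$ has property 2 and $m\ge1$, then $\kappa^{(m)}$ is uniformly continuous.

*Proof.* An even-order derivative of a positive definite function, when it exists, is the Fourier transform of a finite signed measure. It is therefore bounded and uniformly continuous. This settles even $m$.

By property 2, $\gamma^\alpha\kappa(x)-\gamma^2\kappa(\gamma x)$ is positive definite. Divide by $1-\gamma$ and let $\gamma\to1$. This shows that $(2-\alpha)\kappa+x\kappa'$ is positive definite. For odd $m$, its derivative of order $m-1$ is thus bounded. That derivative is $(m+1-\alpha)\kappa^{(m-1)}+x\kappa^{(m)}$, and $\kappa^{(m-1)}$ is bounded too. So the continuous function $\kappa^{(m)}$ tends to zero at infinity. $\square$

**Lemma A.2.** Suppose that $\kappa>0$, $\int|x|\kappa<\infty$ and $\hat\kappa>0$. Choose $D_N\ge1$ with $\psi'(D_N)>(1-1/N)\psi'(\infty)$. For every $\nu$ on $[0,1]$, global minimizers in $\mathcal P_N$ exist. For all $\Omega>0$ they satisfy
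$$W_1(\mu,\nu)\le\frac C\Omega+\frac CN\Big(\frac{D_N}{\min_{|\omega|\le\Omega}\hat\kappa(\omega)}\Big)^{1/2},$$
where $C$ depends only on the kernel.

*Proof.* We have $\psi(x)=\psi'(\infty)|x|+O(1)$, so $\mathrm{MMD}^2=2\psi'(\infty)\int H^2+O(1)$. This tends to infinity when a particle does, and minimizers exist. Since $\mathrm{MMD}^2\le\kappa(0)W_1^2$, comparison with the midpoint quantiles gives $\mathrm{MMD}\le C/N$ at a minimizer.

At a particle $\theta>1$, stationarity and monotonicity of $\psi'$ give $\psi'(\theta-1)\le(1-1/N)\psi'(\infty)$. With the reflected bound, this shows that $H$ is supported in an interval $I$ of length at most $3D_N$.

Let $J$ be the probability density proportional to $\operatorname{sinc}^4(\Omega x/4)$, where $\operatorname{sinc}x=\sin x/x$. Its Fourier transform is supported in $[-\Omega,\Omega]$, and $\int|x|J\le C/\Omega$. Since $H$ has total variation at most two,
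$$\|H\|_1\le\|H-J*H\|_1+|I|^{1/2}\|J*H\|_2\le C/\Omega+|I|^{1/2}\|J*H\|_2 .$$
By Plancherel's theorem, $\|J*H\|_2^2\le\mathrm{MMD}^2/\min_{|\omega|\le\Omega}\hat\kappa$. $\square$

*Proof of Theorem 3.3.* Put $m=r-2$. Fix $A>0$, and let $\delta=AN^{-2/(m+1)}$. For large $N$, take
$$\nu=p\,\mathrm{Unif}[0,\delta]+(1-p)\,\mathrm{Unif}[1-\delta,1],\qquad p=\frac{\lfloor N/2\rfloor+1/2}N\in[\tfrac14,\tfrac34].$$

*Step 1: MMD controls low frequencies.* By property 1, $\Lambda$ is not concentrated at zero. Choose $\omega_0>0$ with $\Lambda([\omega_0,2\omega_0])>0$. For all $\gamma\in(0,1)$, property 2 gives
$$\mathrm{MMD}^2\ge\int_{[\omega_0,2\omega_0]}|\hat\sigma(\gamma\omega)|^2\,\omega^{-2}\,\Lambda(d\omega).$$
Integrating in $\gamma$ yields $\mathrm{MMD}^2\ge c\int_{-\omega_0}^{\omega_0}|\hat\sigma|^2$. Consequently,
$$\Big|\int f\,d\sigma\Big|\le C_f\,\mathrm{MMD}\tag{9}$$
whenever $f$ is a constant plus an $L^2$ function with spectrum in $[-\omega_0,\omega_0]$.

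*Step 2: equal weights force $\mathrm{MMD}\ge c/N$.* Define
$$S(x)=\operatorname{sinc}^2\frac{\omega_0x}{8r^2},\qquad f_0(x)=(1-x)S(x),$$
$$f=1-(1-f_0^{2r})^{2r},\qquad g(x)=(1-S(x))^r(1-S(x-1))^r .$$
The function $f_0$ is bounded and square integrable, with spectrum in $[-\omega_0/(4r^2),\omega_0/(4r^2)]$. Thus (9) applies to $f$, and likewise to $g$.

The function $g$ is comparable to $\min(1,\operatorname{dist}(x,\{0,1\}))^{2r}$. Since $f_0(0)=1$ and $f_0(1)=0$, we have $|f-\mathbf 1_{(-\infty,1/2)}|\le Cg$ on $\mathbb R$. For every $\mu\in\mathcal P_N$, therefore,
$$\frac1{2N}\le|\sigma((-\infty,\tfrac12))|\le\Big|\int f\,d\sigma\Big|+C\int g\,d\sigma+2C\int g\,d\nu\le C'(\mathrm{MMD}+\delta^{2r}).$$
As $\delta^{2r}=o(1/N)$, we obtain $\mathrm{MMD}\ge c/N$ for large $N$.

*Step 3: an accurate stationary point would have smaller MMD.* Let $c_1=1/(32(m+1)^2)$. Suppose that $\mu$ is stationary and $W_1(\mu,\nu)<c_1\delta$.

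Divide each of the two intervals supporting $\nu$ into $m+1$ equal parts. Each part contains a particle in its interior. Otherwise its middle half, of mass at least $1/(8(m+1))$, would have to be transported a distance of at least $\delta/(4(m+1))$.

By Rolle's theorem, each of $u,u',\dots,u^{(m)}$ vanishes somewhere in each of the two intervals. Let $\varpi$ be the modulus of continuity of $\kappa^{(m)}$. As $u^{(m)}=\kappa^{(m)}*H$, we get $|u^{(m)}|\le c_1\delta\,\varpi(\delta)$ on both intervals. Integrating $m$ times gives $|u|\le c_1\delta^{m+1}\varpi(\delta)$ there. Lemma 3.1 and Step 2 now imply
$$cN^{-2}\le2c_1A^{m+1}N^{-2}\varpi(\delta).$$
By Lemma A.1, this is false for large $N$. Hence $\liminf N^{2/(r-1)}E_N\ge c_1A$, and $A$ was arbitrary.

*The converse.* Take $\hat\kappa(\omega)=(1+\omega^2)^{-\rho}$ with $\rho>(r-1)/2$. This Matérn function $\kappa$ is positive, decays exponentially and belongs to $C^{r-2}$. Properties 1, 2 and 4 follow as for the tension kernel. Lemma A.2, with $D_N=C\log N$ and $\Omega=N^{1/(\rho+1)}$, gives $E_N\le CN^{-1/(\rho+1)}\sqrt{\log N}$. It remains to choose $\rho$ close to $(r-1)/2$. $\square$

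### A.3 Collapse

Define the low-frequency distance
$$d_\Omega(\mu,\nu)=\Big(\int_{-\Omega}^{\Omega}|\hat H|^2\Big)^{1/2}.$$
For $0<\Delta\le1$, say that $\nu$ has a *$(\Delta,\epsilon)$-plateau* if, for some integer $j$,
$$j/N+\epsilon\le F_\nu\le(j+1)/N-\epsilon$$
on an open interval of length $\Delta$. The next two lemmas adapt Bernstein's observation that thin tails obstruct equal-weight quadrature; see Gilboa & Peled (2017).

**Lemma A.3.** If $\nu$ has a $(\Delta,\epsilon)$-plateau, there is $\Omega\ge1$, comparable to $\Delta^{-1}\log(1/\epsilon)$ up to absolute constants, such that
$$d_\Omega(\mu,\nu)\ge\epsilon/(2\sqrt\Omega)\qquad\text{for all }\mu\in\mathcal P_N.$$

*Proof.* At the midpoint of the plateau, $F_\mu$ is either at least $(j+1)/N$ or at most $j/N$. Accordingly, $H\ge\epsilon$ on the right half or $H\le-\epsilon$ on the left half. Let $z$ be the center of that half.

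Let $J$ be the probability density proportional to $\operatorname{sinc}^{2m}(4ex/\Delta)$. Its spectrum lies in $[-\Omega,\Omega]$ with $\Omega=8em/\Delta$. We have $\int\operatorname{sinc}^{2m}\ge c/\sqrt m$ and $|\operatorname{sinc}t|\le1/|t|$. So the mass of $J$ outside $[-\Delta/4,\Delta/4]$ is at most $Ce^{-2m}$. Choose $m$ of order $\log(1/\epsilon)$ to make this at most $\epsilon/4$. Since $|H|\le1$ and $|\hat J|\le1$,
$$\epsilon/2\le|(J*H)(z)|\le\sqrt\Omega\,d_\Omega(\mu,\nu).\qquad\square$$

**Lemma A.4.** Suppose that the problem does not terminate. Suppose there are $p,g>0$ and $q<1$ such that each reward law has a threshold $y$ with
$$\mathbb P(R>y)\le q,\qquad\mathbb P(R\ge y+g)\ge p.$$
If $q^m\le1/(4N)$, then every $\eta_s$ has a plateau with $\Delta=\min(1,g\gamma^m)$ and $\epsilon=p/(4Nm)$.

*Proof.* Let $Z=\sum_t\gamma^tR_t$, and let $y_t$ be the threshold for transition $t$. Choose $z$ with $\mathbb P(Z>z)\le1/(2N)\le\mathbb P(Z\ge z)$. The probability that $R_t>y_t$ for all $t<m$ is at most $1/(4N)$. Hence, for some $t<m$,
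$$\mathbb P(Z\ge z,\ R_t\le y_t)\ge1/(4Nm).$$
Resample $R_t$ independently given the states, which preserves the law of $Z$. With conditional probability at least $p$, the new reward is at least $y_t+g$. Therefore $\mathbb P(Z\ge z+g\gamma^m)\ge\epsilon$. On $(z,z+\Delta)$ we obtain $\epsilon\le1-F_{\eta_s}\le1/(2N)$, which is a plateau with $j=N-1$. $\square$

**Lemma A.5.** Suppose that $\nu(I)\le C|I|^d$ for all intervals $I$. Then every $\mu$ with $n$ locations has $W_1(\mu,\nu)\ge cn^{-1/d}$. The hypothesis holds for all non-terminal $\eta_s$ in the following cases:

- with $d=1$, if the reward densities are bounded;
- with some $d>0$ depending only on the reward laws, under the assumptions of Theorem 4.2(b).

*Proof.* For small $c$, the points within $cn^{-1/d}$ of the locations have $\nu$-mass at most one half. This proves the first claim. The case of bounded densities follows by conditioning on the states and on all rewards except the first.

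For the last case, choose $p,g>0$ such that each of the finitely many reward laws has a threshold $y$ with
$$\mathbb P(R\le y)\ge p,\qquad\mathbb P(R\ge y+g)\ge p.\tag{10}$$
Given the states, generate each reward as follows. With probability $2p$, declare the time *active*. In that event, draw one value conditioned on $R\le y$ and one conditioned on $R\ge y+g$, and select between them with a fair coin. Otherwise, draw from the remaining part of the law.

Take $R_{\max}$ to be the least bound on the rewards, and put $\lambda=g/(6R_{\max})\le1/3$. Since $\gamma\ge1/2$, some integer $\ell$ has $\gamma^\ell\in[\lambda/2,\lambda]$. Condition on everything except the coins at active times among $0,\ell,\dots,(j-1)\ell$. Two outcomes that first differ at time $i\ell$ give returns differing by at least
$$\gamma^{i\ell}\Big(g-\frac{2R_{\max}\lambda}{1-\lambda}\Big)\ge\frac g2\gamma^{i\ell}>\frac g2\Big(\frac\lambda2\Big)^j .$$
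An interval of length $(g/2)(\lambda/2)^j$ thus has conditional probability at most $2^{-K}$, where $K$ is the number of these active times. Averaging gives the bound $(1-p)^j$. The hypothesis follows with $d=\log(1/(1-p))/\log(2/\lambda)$. $\square$

*Proof of Theorem 4.1.* For the MQ kernel, $\hat\kappa(\omega)=2|\omega|K_1(|\omega|/h)$, where $K_1$ is the modified Bessel function. We have
$$tK_1(t)=t\int_0^\infty e^{-t\cosh x}\cosh x\,dx\ge t\int_0^\infty e^{-t\cosh x}\sinh x\,dx=e^{-t}.$$
Hence
$$\hat\kappa(\omega)\ge2he^{-|\omega|/h},\qquad d_\Omega\le Ce^{C\Omega}\,\mathrm{MMD}.\tag{11}$$

For $0\le j\le N$, the inequality $|N^2-2j^2|\ge1$ gives $|p-j/N|\ge1/(4N^2)$. So $\nu$ has a $(1/3,\,1/(4N^2))$-plateau. Lemma A.3 and (11) show that $\mathrm{MMD}(\mu,\nu)\ge cN^{-C}$ for all $\mu\in\mathcal P_N$.

Let $\mu$ be stationary, with $n$ locations in $[-2,2]$. Lemmas 3.1 and 4.1 give $\mathrm{MMD}^2\le Ce^{-cn}$, so $n\le C\log N$. All other particles are at distance at least one from the support of $\nu$. The first argument of Lemma A.5 therefore gives $W_1\ge c/\log N$.

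For the upper bound, $h-\psi'(x)=O(x^{-2})$, so Lemma A.2 applies with $D_N=C\sqrt N$. With (11), it gives $W_1\le C/\Omega+CN^{-3/4}e^{\Omega/(2h)}$. Take $\Omega=h\log N$. $\square$

*Proof of Theorem 4.2.* The measures $\mu_s$, $(\mathcal T\mu)_s$ and $\eta_s$ are all supported in $[-L,L]$. For such measures and $\Omega\ge1$,
$$d_\Omega\le Ce^{C\Omega^w}\,\mathrm{MMD}^{1/3}.\tag{12}$$
For MQ this follows from (11), since MMD is bounded. For RBF we have $\hat\kappa(\omega)\ge c\omega^2e^{-C\omega^2}$ and $|\hat H|\le2L$. Splitting the integral at $|\omega|=t$ gives $d_\Omega^2\le Ct+Ct^{-2}e^{C\Omega^2}\mathrm{MMD}^2$. Taking $t=\mathrm{MMD}^{2/3}$ proves (12).

Let $H_s=F_{\mu_s}-F_{\eta_s}$. The corresponding function for the pair $(\mathcal T\mu)_s,\eta_s$ has Fourier transform $\mathbb E[\gamma e^{-i\omega R}\hat H_{s'}(\gamma\omega)]$. By Minkowski's inequality, its norm in $L^2[-\Omega,\Omega]$ is at most $\sqrt\gamma\max_{s'}d_\Omega(\mu_{s'},\eta_{s'})$. Therefore
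$$\max_sd_\Omega(\mu_s,(\mathcal T\mu)_s)\ge(1-\sqrt\gamma)\max_sd_\Omega(\mu_s,\eta_s).\tag{13}$$

Suppose that some return law has a $(\Delta,\epsilon)$-plateau, and take $\Omega$ from Lemma A.3. Let $s$ attain the maximum on the left of (13), and let $\mu_s$ have $n$ locations. At least $n-2$ of them are zeros of $u_s$. By (2) and Lemma 4.1,
$$\mathrm{MMD}^2(\mu_s,(\mathcal T\mu)_s)\le2L\sup_{[-L,L]}|u_s|\le Ce^{-cn}.$$
Combining this with Lemma A.3, (12) and (13) gives $\epsilon/\sqrt\Omega\le Ce^{C\Omega^w-cn}$. Hence
$$n\le C\big(\Delta^{-1}\log(1/\epsilon)\big)^w.\tag{14}$$
It remains to find a plateau in each case.

(a) Let $M$ bound the reward densities. Put $q=e^{-\sqrt{\log4N}}$ and $m=\lceil\sqrt{\log4N}\rceil$. For each reward law, choose $y$ with $\mathbb P(R>y)=q$. Lemma A.4 applies with $g=q/(2M)$ and $p=q/2$. It gives $\Delta^{-1}\le Ce^{C\sqrt{\log N}}$ and $\log(1/\epsilon)\le C\log N$.

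(b) Take $p$ and $g$ from (10), and put $q=1-p$ and $m=\lceil p^{-1}\log4N\rceil$. Since $\log(1/\gamma)\le2(1-\gamma)$, Lemma A.4 gives $\Delta^{-1}\le CN^{2(1-\gamma)/p}$ and $\log(1/\epsilon)\le C\log N$. By (14), $n\le CN^{5(1-\gamma)/p}$.

(c) By assumption there is a plateau with fixed $\Delta$ and $\epsilon\ge cN^{-C}$.

In each case (14) gives the stated bound on $n$, and Lemma A.5 gives the bound on $W_1(\mu_s,\eta_s)$. $\square$
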